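# Coset Structure Is Necessary on Two Families of 3-User Classical-Quantum Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coset codes are known to outperform single-letter IID coding on some 3-user classical-quantum broadcast channels. We ask whether algebraic structure is necessary when the code is otherwise unrestricted. We treat two families in which receiver 1 is disturbed by the sum of the other users' signals.

The first family has binary inputs, direct links whose optimal input is uniform, and a single-letter overlap condition at receiver 1. We prove that the known coset code condition for all three users to reach their individual capacities (for user 1, the capacity with known interference) is also necessary. When this condition holds with equality, every code that reaches these rates has nested coset structure up to $o(n)$ bits. Otherwise its defect per letter is bounded by a power of the slack.

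The second family has intermittent interference and covariant direct links that erase more than half of their inputs. Over a finite field we determine its capacity region. In characteristic two, one vertex of this region forces nested coset structure. Over any finite abelian group, with identical direct links, the same polytope is the capacity region if and only if group codes attain the Holevo capacity of the direct link. The main tool is an inverse sumset theorem for dependent variables of unequal entropy, built on the work of Gowers, Green, Manners and Tao.

## I. Introduction

A transmitter (Tx) sends independent classical messages to three receivers (Rxs), each holding one output of a 3-user classical-quantum broadcast channel (3-CQBC). Our interest is in what an optimal code for such a channel must look like.

Yard, Hayden and Devetak [2] extended superposition coding to quantum outputs. Savov and Wilde [3] and Radhakrishnan, Sen and Warsi [4] did the same for Marton's binning. These schemes use IID codebooks. Following an idea of Körner and Marton [5], Padakandla and Pradhan [6] found a classical 3-user channel on which coset codes beat a general single-letter IID scheme. Gouiaa and Padakandla [1] developed coset code inner bounds for 3-CQBCs. Bernard and Padakandla [7] recently gave an example whose interfered Rx has non-commuting outputs, and excluded a restricted class of IID strategies for it.

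Each of these separations compares coset codes with a specified single-letter region. Such a comparison does not show that algebra is needed. IID codes over long super-letters approach the capacity region of every broadcast channel, and two letters can already beat Marton's region [8]. We therefore prove statements about the codebooks themselves.

1. For binary *sum channels* (Defn. 2), which include the examples of [1] and [7], the coset code condition for achieving the corner $(C_1,C_2,C_3)$ is necessary. At equality, every code achieving the corner has nested coset structure up to $o(n)$ bits (Thm. 1).
2. For *intermittent channels* (Defn. 3) over a finite field, we find the capacity region. In characteristic two, one vertex forces the same structure for all parameter values in the family (Thm. 3).
3. For intermittent channels over an abelian group, with identical direct links, the capacity region detects whether group codes attain the capacity of those links (Thm. 3). The known shortfall of group codes [16]–[18] thus yields a converse for unrestricted codes.

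To our knowledge, these are the first converses that force linear structure on arbitrary broadcast codes. The structural results concern rate triples at which Rxs 2 and 3 are fed at capacity. For sum channels, our bound on the distance from coset structure is informative only when the slack is small.

Additive combinatorics has been used before for interference channel converses [13], information inequalities [14] and Reed–Muller codes [15]. We rely on the polynomial Freiman–Ruzsa theorem, conjectured by Marton and proved by Gowers, Green, Manners and Tao [9], [10]. That theorem is effective for independent variables of nearly equal entropy. Broadcast codewords may be dependent and have different rates, and Thm. 2 covers this case.

## II. Preliminaries and Problem Statement

Logarithms are binary. $H$ denotes Shannon or von Neumann entropy, $h_b$ binary entropy and $*$ binary convolution. For a subgroup $V$, the variable $U_V$ is uniform on $V$, and $A\bmod V$ is the coset containing $A$. The Ruzsa distance is
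$$d[A;B]=H(A'-B')-\tfrac12H(A)-\tfrac12H(B)\ge0,$$
where $A',B'$ are independent copies of $A,B$.

The *overlap* of positive operators is $Q(P,P')=\operatorname{tr}\sqrt P\sqrt{P'}$. It is multiplicative under tensor products, is below 1 for distinct states, and does not decrease under channels [24]. The Powers–Størmer inequality [22],
$$\|\sqrt P-\sqrt{P'}\|_2^2\le\|P-P'\|_1,\tag{1}$$
shows that $Q$ is uniformly continuous in trace norm on operators of bounded trace, independently of dimension.

Codes and achievability are as in [1]. Independent uniform messages $M_1,M_2,M_3$ are encoded jointly into $n$ input letters, and Rx $j$ measures $Y_j^n$. A sequence of codes achieves a rate triple if its rates converge to that triple, its average error vanishes, and its limiting average cost is at most $\tau$. The capacity region $\mathcal C$ is the closed convex set of achievable triples. Our input letters are triples $(x_1,x_2,x_3)$, and each word $X_j^n$ may depend on all three messages.

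**Definition 1.** The *coset defect* of $\mathbb F_2^n$-valued random variables $A,B$ is
$$\Lambda(A,B)=\min\Big\{H(L)+H(A\bmod V_L\mid L)+\big[H(B+U_{V_L}\mid L)-H(B\mid L)\big]\Big\}.$$
The minimum is over functions $L$ of $(A,B)$ and linear codes $V_\ell\subseteq\mathbb F_2^n$. Given $(A,B)$, the variable $U_{V_L}$ is uniform on $V_L$.

All three terms are nonnegative. The first counts the bits needed to name the linear code, since a Tx can switch among a few codes at negligible cost. The second vanishes when, given $L$, the word $A$ lies in one coset. The third vanishes when the conditional law of $B$ is invariant under $V_L$, so that its codebook is a union of cosets.

The coset of $A+B$ is determined by those of $A$ and $B$. Therefore
$$H(A+B)-H(B)\le\Lambda(A,B).\tag{2}$$
In particular, independent uniform IID codebooks with rates in $(0,1)$ have defect linear in $n$. We ask when reliable communication forces $\Lambda(X_2^n,X_3^n)=o(n)$.

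We use the following known results.

**Fact 1** (special case of [1, Thm. 1]). Let $U_1,V_2,V_3$ be independent, with $V_2,V_3$ uniform on a finite field. Let $W=V_2+V_3$, and let the input be a function of $(U_1,V_2,V_3)$ that meets the cost constraint. A rate triple is achievable if, for $j=2,3$,
$$R_1\le I(U_1;Y_1|W),\quad R_j\le\min\{I(V_j;Y_j),I(W;Y_1|U_1)\},\quad R_1+R_j\le I(U_1,W;Y_1).$$

**Fact 2.** For random variables in a finite abelian group:

(a) (Kaimanovich–Vershik; see [9, App. A].) If $A,B,C$ are independent, then $H(A+B+C)-H(A+B)\le H(B+C)-H(B)$.

(b) (Entropic Balog–Szemerédi–Gowers [11], [9, Lemma A.2].) For any pair $(A,B)$ with sum $Z$,
$$\mathbb E_z\, d[(A|Z=z);(B|Z=z)]\le3I(A;B)+2H(Z)-H(A)-H(B).$$

(c) ([9, Thm. 1.8], [10].) In $\mathbb F_2^n$ there is a subgroup $V$ with $d[A;U_V]\le6\,d[A;B]$. In a group of exponent $m$, the same holds with a constant that depends only on $m$.

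**Fact 3** (strong functional representation [19]). For finite random variables $X,L$, one can realize $L$ as a function of $(X,\Xi)$, where $\Xi$ is independent of $X$ and $H(L|\Xi)\le I(X;L)+\log(I(X;L)+1)+4$.

## III. Coset Structure in Broadcast Communication

In the following examples the input lies in $\mathbb F_2^3$. For $j=2,3$, Rx $j$ obtains a state that depends only on $x_j$. Rx 1 obtains a state $\omega_{x_1,w}$, where $w=x_2+x_3$.

**Example 1** ([1, Exs. 1 and 2]). Rx 1 observes $x_1+w$ through a binary symmetric channel with crossover probability $\nu\in(0,\frac12)$. The cost is $x_1$, and $\tau\in(0,\frac12)$. Each direct link is a binary symmetric channel or a pair of pure states, with capacities $0<C_2\le C_3$.

If Rx 1 knew the interference, its capacity would be $C_1=h_b(\tau*\nu)-h_b(\nu)$. Nested coset codes achieve $(C_1,C_2,C_3)$ when $C_3\le1-h_b(\tau*\nu)$. We will show that no code achieves this triple otherwise.

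**Example 2** ([7]). Keep the cost and direct links of Ex. 1. With Pauli matrices $\mathsf X,\mathsf Z$ and $0<\lambda\le1$, let
$$\omega_{x,0}=\tfrac12\big(I+(-1)^x\lambda\mathsf Z\big),\qquad\omega_{x,1}=\tfrac12\big(I+(-1)^x\lambda\mathsf X\big).$$
Here the interference selects the basis in which Rx 1's bit arrives.

**Example 3.** There is no cost constraint. Rx 1 observes $(F,x_1+Fw)$, where $F$ is a fair bit unknown to the Tx. Both direct links use the same pair of distinct pure states, and link $j$ delivers its state with probability $p_j<\frac12$.

### A. Key Elements of the Converse

The argument has three steps. First, a Rx that is fed at capacity cannot tolerate variation in its codeword. Thus $X_2^n$ and $X_3^n$ are, up to $o(n)$ bits, functions of $M_2$ and $M_3$. Second, the rate of Rx 1 limits the entropy of $W^n=X_2^n+X_3^n$, however the Tx precodes. Third, if $W^n$ has little more entropy than $X_3^n$, then the coset defect is small. This last step is an approximate converse to (2).

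## IV. Necessity of Decoding the Interference

**Definition 2.** Consider a 3-CQBC with input in $\mathbb F_2^3$, cost $x_1$, cost constraint $\tau\in(0,1)$ and output $\omega_{x_1,x_2+x_3}\otimes\sigma^2_{x_2}\otimes\sigma^3_{x_3}$. We call it a *sum channel* if (A1)–(A3) hold.

**(A1)** For $j=2,3$, we have $\sigma_0^j\ne\sigma_1^j$, and the uniform input attains the capacity $C_j$ of link $j$. The users are labelled so that $C_2\le C_3$.

**(A2)** $\omega_{0,w}\ne\omega_{1,w}$ for $w=0,1$.

With $W$ uniform, let $C_1$ be the maximum of $I(X_1;Y_1|W)$ subject to $\mathbb EX_1\le\tau$. By strict concavity the maximizer $p^*(x|w)$ is unique. Put $\bar\omega_w=\sum_xp^*(x|w)\omega_{x,w}$, and let $C_W=I(W;Y_1)$ under $p^*$.

**(A3)** There are positive numbers $a_0,a_1,b_0,b_1$ such that
$$Q(\omega_{x,0},\omega_{x',1})\le\sqrt{a_xb_{x'}}\ \text{ for all }x,x',\qquad\sqrt{\bar a\bar b}<Q(\bar\omega_0,\bar\omega_1),$$
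where $\bar a=\sum_xp^*(x|0)a_x$ and $\bar b=\sum_xp^*(x|1)b_x$.

**Theorem 1.** *For a sum channel, define the slack $s=C_W-C_3$.*

*(a) The triple $(C_1,C_2,C_3)$ is achievable if and only if $s\ge0$.*

*(b) Every sequence of codes achieving it satisfies $H(W^n|Y_1^n)=o(n)$ and $H(W^n)\le nC_W+o(n)$.*

*(c) Every such sequence satisfies*
$$\limsup_{n\to\infty}\frac1n\Lambda(X_2^n,X_3^n)\le\min\big\{253\,s^{1/40},\ 45(2s+C_3-C_2)\big\}.$$
*In particular, $\Lambda(X_2^n,X_3^n)=o(n)$ when $s=0$.*

**Proposition 1.** *Exs. 1 and 2 are sum channels.*

This is verified in Appendix B. When the direct capacities agree, the conclusion has a concrete form.

**Corollary 1.** *Consider a sum channel with $s=0$ and $C_2=C_3=C$, and any sequence of codes achieving $(C_1,C,C)$. There is a list of $2^{o(n)}$ sets $(c_2+V)\times(c_3+V)$, each with $V$ a linear code of rate $C+o(1)$, whose union contains $(X_2^n,X_3^n)$ with probability tending to one.*

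**Remark 1.** Some condition like (A3) is needed. If $\omega_{x,w}$ does not depend on $w$, then $C_W=0$, yet any three capacity-achieving point-to-point codes achieve the corner.

The proof uses the telescoping sum of the Gel'fand–Pinsker converse [23]. Its auxiliary system is now quantum and has unbounded dimension. We handle this with the following dimension-free lemma, proved in Appendix A.

**Lemma 1.** *Consider a sequence of finite-dimensional states on $ZEE'$, with $Z$ classical on a fixed finite set. Let $\rho_z$ be the conditional states, normalized to have trace $P(Z=z)$.*

*(a) If $I(Z;E'|E)\to0$, then $Q(\rho_z^E,\rho_{z'}^E)-Q(\rho_z^{EE'},\rho_{z'}^{EE'})\to0$ for all $z,z'$.*

*(b) If $Q(\rho_z^E,\rho_{z'}^E)\to0$ for all $z\ne z'$, then $H(Z|E)\to0$.*

*(c) If positive operators $P,P'$ have bounded traces and $Q(P,P')\to0$, then $\|\sqrt{P+P'}-\sqrt P-\sqrt{P'}\|_2\to0$.*

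Throughout this section, $J$ is an independent uniform index in $\{1,\dots,n\}$.

### A. Analysis at Rxs 2 and 3

**Lemma 2.** *Suppose that for $j=2,3$ the state of Rx $j$ depends only on $x_j$, that distinct letters give distinct states, and that a sequence of codes achieves the capacities $C_2,C_3$ of these links. Then*
$$H(X_j^n)=nC_j+o(n),\qquad I(X_2^n;X_3^n)=o(n),\qquad I(M_1;X_2^n,X_3^n)=o(n).$$

*Proof.* Fix $j$ and drop it from the notation. Fano's inequality gives $I(M;Y^n)\ge nC-o(n)$, while $I(X^n;Y^n)\le nC$. With $E=(J,M,Y^{J-1})$, it follows that
$$nI(X_J;Y_J|E)=I(X^n;Y^n|M)=o(n).$$
By Lemma 1(a), $Q(\rho_x^E,\rho_{x'}^E)\,(1-Q(\sigma_x,\sigma_{x'}))\to0$. The states $\sigma_x$ are distinct, so Lemma 1(b) gives $H(X_J|E)\to0$.

Hence $H(X^n|M,Y^n)=o(n)$, and so $H(X^n|M)=o(n)$. The three claims follow because $H(X^n)\ge I(M;Y^n)$ and the messages are independent. ∎

### B. Analysis at Rx 1

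We prove Thm. 1(b). Take a sequence of codes achieving $(C_1,C_2,C_3)$, and write
$$M=M_1,\quad X=X_{1,J},\quad W=W_J,\quad Y=Y_{1,J},\quad T=(J,Y_1^{J-1},W_{J+1}^n).$$

*The law of $W$.* By Lemma 2,
$$nI(X_{3,J};Y_{3,J}|X_{2,J})\ge I(X_3^n;Y_3^n|X_2^n)\ge I(X_3^n;Y_3^n)-I(X_2^n;X_3^n)\ge nC_3-o(n).$$
By (A1) and strict concavity, the uniform input is the only optimal input of link 3. Thus $X_{3,J}$ is asymptotically uniform given $X_{2,J}$, and $W$ is asymptotically uniform.

*Three vanishing terms.* Telescoping $I(M;Y_1^i,W_{i+1}^n)$ over $i$ gives
$$n\big[I(M;Y|T)-I(M;W|T)\big]=I(M;Y_1^n)-I(M;W^n)\ge nC_1-o(n),\tag{3}$$
by Fano's inequality and Lemma 2. Given $(X,W)$, the system $Y$ is in state $\omega_{X,W}$ and is independent of $(M,T)$. By the chain rule, the bracket in (3) therefore equals
$$I(X;Y|W)-I(T;Y|W)-I(X;Y|W,M,T)-I(M;W|T,Y).$$
Every limit point of the law of $(X,W)$ is feasible in the definition of $C_1$. Consequently $p(x|w)\to p^*(x|w)$, and
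$$I(T;Y|W)\to0,\qquad I(X;Y|W,M,T)\to0,\qquad I(M;W|T,Y)\to0.\tag{4}$$

Let $\alpha_{x,w}$ be the conditional state of $(M,T)$, normalized to have trace $p(x,w)$. Let $\theta_{x,w}$ be its marginal on $T$, and put $\theta_w=\theta_{0,w}+\theta_{1,w}$. We use the three limits in turn.

*First limit.* By Pinsker's inequality,
$$\Big\|\sum_x\big(\theta_{x,w}-p(x|w)\theta_w\big)\otimes\omega_{x,w}\Big\|_1\to0 .$$
This norm equals $\|\theta_{0,w}-p(0|w)\theta_w\|_1\,\|\omega_{0,w}-\omega_{1,w}\|_1$. By (A2),
$$\|\theta_{x,w}-p^*(x|w)\theta_w\|_1\to0.\tag{5}$$

*Second limit.* Lemma 1(a), with $Z=X$ and $E=(W,M,T)$, gives
$$\sum_wQ(\alpha_{0,w},\alpha_{1,w})\big(1-Q(\omega_{0,w},\omega_{1,w})\big)\to0 .$$
Thus $Q(\alpha_{0,w},\alpha_{1,w})\to0$ for both $w$. By Lemma 1(c), square roots of the sums over $x$ below can be taken term by term, with vanishing Hilbert–Schmidt error.

*Third limit.* Apply Lemma 1(a) with $Z=W$, $E=(T,Y)$ and $E'=M$. Together with (5), this gives the first line of
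$$\begin{aligned}
Q(\theta_0,\theta_1)\,Q(\bar\omega_0,\bar\omega_1)
&=Q\Big(\sum_x\alpha_{x,0}\otimes\omega_{x,0},\ \sum_x\alpha_{x,1}\otimes\omega_{x,1}\Big)+o(1)\\
&=\sum_{x,x'}Q(\alpha_{x,0},\alpha_{x',1})\,Q(\omega_{x,0},\omega_{x',1})+o(1)\\
&\le\sum_{x,x'}\sqrt{a_xb_{x'}}\;Q(\alpha_{x,0},\alpha_{x',1})+o(1)\\
&=Q\Big(\sum_xa_x\alpha_{x,0},\ \sum_xb_x\alpha_{x,1}\Big)+o(1)\\
&\le\sqrt{\bar a\bar b}\;Q(\theta_0,\theta_1)+o(1).
\end{aligned}$$
The last line discards $M$ and uses (5). The strict inequality in (A3) now forces $Q(\theta_0,\theta_1)\to0$. By Lemma 1(b), $H(W|T)\to0$, and hence
$$H(W^n|Y_1^n)=\sum_iH(W_i|W_{i+1}^n,Y_1^n)\le nH(W|T)=o(n).$$

Finally, $I(X_1^n;Y_1^n|W^n)\ge I(M;Y_1^n)-I(M;W^n)$, which is at least $nC_1-o(n)$ by (3). Therefore
$$I(W^n;Y_1^n)\le nI(X,W;Y)-nC_1+o(n)=nC_W+o(n).$$
The last two displays prove (b).

### C. Completing the Proofs

*Proof of Thm. 1(a).* By Lemma 2, $H(W^n)\ge H(X_3^n|X_2^n)=nC_3+o(n)$. Thus (b) implies $s\ge0$.

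For achievability, use Fact 1 with $V_j=X_j$. Take $U_1=(U^0,U^1)$ with $U^w\sim p^*(\cdot|w)$, and $X_1=U^W$. Then $I(U_1;Y_1|W)=C_1$, $I(U_1,W;Y_1)=C_1+C_W$ and $I(W;Y_1|U_1)\ge C_W$. All the constraints hold when $s\ge0$. ∎

*Proof of Thm. 1(c).* By (b) and Lemma 2, we have $I(X_2^n;X_3^n)=o(n)$ and
$$I(X_2^n;W^n)=H(W^n)-H(X_3^n|X_2^n)\le ns+o(n),$$
$$2H(W^n)-H(X_2^n)-H(X_3^n)\le n(2s+C_3-C_2)+o(n).$$
Apply Thm. 2 below with $A=X_2^n$ and $B=X_3^n$. ∎

*Proof of Corollary 1.* Take $L,V_L$ attaining $\Lambda=o(n)$. By Defn. 1,
$$H(X_2^n)\le\mathbb E\dim V_L+\Lambda,\qquad\mathbb E\dim V_L+H(X_3^n\bmod V_L|L)\le H(X_3^n)+\Lambda .$$
By Lemma 2, $\mathbb E\dim V_L=nC+o(n)$, and the triple $(L,\,X_2^n\bmod V_L,\,X_3^n\bmod V_L)$ has entropy $o(n)$. By Markov's inequality, some $2^{o(n)}$ of its values carry probability tending to one.

Fix $\eta>0$. Those values with $\dim V_L\le n(C-\eta)$ cover a set $S$ of at most $2^{n(C-\eta)+o(n)}$ words $x_2^n$. The probability that $X_2^n\in S$ and Rx 2 decodes correctly is at most $|S|$ divided by the number of its messages, which tends to zero. So $P(\dim V_L\le n(C-\eta))\to0$. Given the value of the mean, $n^{-1}\dim V_L\to C$ in probability. Discard the exceptional values. ∎

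## V. From Small Sums to Nested Cosets

This section involves no channel.

**Theorem 2.** *Let $A,B$ be $\mathbb F_2^n$-valued random variables, possibly dependent, and let $r_n=2\log(n+1)+8$.*

*(a) If $I(A;B)\le\varepsilon n$ and $I(A;A+B)\le\varepsilon n$, then $\Lambda(A,B)\le253\,\varepsilon^{1/40}n+r_n$.*

*(b) In all cases, $\Lambda(A,B)\le45\,[2H(A+B)-H(A)-H(B)]+140\,I(A;B)+r_n$.*

**Remark 2.** The usual repeated-doubling argument for sets of unequal size [12, Sec. 2.6] incurs a loss of order $n/\log(1/\varepsilon)$ in this normalization. To obtain a power of $\varepsilon$, we use the three operations of [9]: sums, fibres and their "endgame". Inequality (6) below is a symmetric form of their argument. The additional observation is that these operations increase the relevant invariance defects by only a constant factor.

### A. Configurations

Fix an $\mathbb F_2^n$-valued variable $B^*$ that is conditionally independent of $A$ given $B$. It is chosen in Sec. V-D.

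A *configuration* is a triple $(K,Z,Y)$ of finite random variables, with $Y\in\mathbb F_2^n$, that is conditionally independent of $(A,B^*)$ given $B$. Let $(Z_i,Y_i)$, $i=1,\dots,4$, be copies of $(Z,Y)$ drawn independently given $(B,K)$. Define the nonnegative quantities
$$\begin{aligned}
\varphi_1&=I(K,Z,Y;B),\\
\varphi_2&=H(Y+A|B,K,Z)-H(Y|B,K,Z)=I(A;Y+A,K,Z|B),\\
\varphi_3&=H(B^*+Y|B,K,Z)-H(B^*|B),\\
\delta&=H(Y_1+Y_2|B,K,Z_1,Z_2)-H(Y|B,K,Z),
\end{aligned}$$
and let $\varphi=\varphi_1+\varphi_2+\varphi_3$.

Small $\varphi$ says that $Y$ depends weakly on $B$, that adding $A$ barely raises its entropy, and that adding it to $B^*$ barely raises the entropy of $B^*$. By Fact 2(c), small $\delta$ says that the conditional laws of $Y$ are close to subspaces.

### B. Reducing the Doubling

**Lemma 3.** *Given a configuration with parameters $(\varphi,\delta)$, there is one with parameters at most $(4\varphi,\frac67\delta)$.*

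*Proof.* Put $S=Y_1+Y_2+Y_3+Y_4$ and $\underline Z=(Z_1,\dots,Z_4)$. Consider three configurations $(K',Z',Y')$.

| Doubling | $K'$ | $Z'$ | $Y'$ |
|---|---|---|---|
| $\delta_+$ | $K$ | $(Z_1,Z_2)$ | $Y_1+Y_2$ |
| $\delta_-$ | $K$ | $(Z_1,Z_2,Y_1+Y_2)$ | $Y_1$ |
| $\delta_0$ | $(K,\underline Z,S,Y_2+Y_3)$ | constant | $Y_1+Y_2$ |

*Analysis of $\delta$.* In this paragraph all entropies are also conditioned on $(B,K,\underline Z)$. With $h=H(Y_1)$, the definitions give
$$H(Y_1+Y_2)=h+\delta,\qquad H(S)=h+\delta+\delta_+,\qquad H(Y_1|Y_1+Y_2)=h-\delta .$$
It follows that
$$H(Y_1+Y_2|S)=h+\delta-\delta_+,\qquad H(Y_1+Y_3|Y_1+Y_2,S)=h-\delta+\delta_- .$$
By symmetry, $H(Y_i+Y_j|S)$ is the same for all $i\ne j$. Therefore
$$I(Y_1+Y_2;Y_1+Y_3|S)=2\delta-\delta_+-\delta_-.$$
Apply Fact 2(b) to the pair $(Y_1+Y_2,Y_1+Y_3)$ for each value of $(B,K,\underline Z,S)$, and average. Given their sum $Y_2+Y_3$, the two variables are translates of each other, so the left side averages to $\delta_0$. The three entropies on the right cancel by symmetry. We obtain
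$$\delta_0+3\delta_++3\delta_-\le6\delta.\tag{6}$$
One of the three doublings is therefore at most $\frac67\delta$.

*Analysis of $\varphi$.* Each new configuration is a function of $K$ and the four copies. Conditional independence gives
$$\varphi_1'\le I(K;B)+4I(Z,Y;B|K)\le4\varphi_1.$$
Removing all conditioning except $(B,K,Z_1,Z_2)$ and using Fact 2(a) gives $\varphi_3'\le2\varphi_3$.

For the three rows, take $e=(1,0,0,0)$, $(1,1,0,0)$ and $(1,0,0,1)$ respectively. In each case $(Y'+A,K',Z')$ is a function of $K$ and the pairs $(Z_i,Y_i+e_iA)$. These pairs are independent given $(A,B,K)$, and $I(A;K|B)=0$. Hence
$$\varphi_2'\le\sum_iI(A;Z_i,Y_i+e_iA|B,K)\le2\varphi_2 .\qquad∎$$

### C. From a Configuration to Linear Codes

**Lemma 4.** *Let $D=B+B^*$. Every configuration satisfies*
$$\Lambda(A,B)\le4\varphi+36\delta+2I(D;B)+I(A;B)+H(B^*)-H(B)+r_n.$$

*Proof.* Write $\Omega=(K,Z)$.

*A subspace that depends on $B$.* The number $\delta$ is the average of $d[(Y|b,k,z_1);(Y|b,k,z_2)]$. For each $(b,k,z_1)$, choose the best $z_2$ and apply Fact 2(c). This gives subspaces $V=V(B,\Omega)$ with
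$$\bar d:=\mathbb E\,d[(Y|B,\Omega);U_V]\le6\delta.$$
For fixed $(B,\Omega)$, the variables $A,B^*,Y,U_V$ are independent. Adding $Y$ and using Fact 2(a), we get
$$\begin{aligned}
H(A+U_V)-H(U_V)&\le[H(A+Y)-H(Y)]+[H(Y+U_V)-H(U_V)],\\
H(B^*+U_V)-H(B^*)&\le[H(B^*+Y)-H(B^*)]+[H(Y+U_V)-H(Y)].
\end{aligned}$$
Summing and averaging,
$$H(A\bmod V|B,\Omega)+H(B^*+U_V|B,\Omega)-H(B^*|B)\le\varphi_2+\varphi_3+12\delta.\tag{7}$$

*Weakening the dependence on $B$.* Draw $B'$ from the conditional law of $B$ given $(\Omega,Y)$, using fresh randomness, and let $V'=V(B',\Omega)$. By symmetry, $V$ and $V'$ exceed their intersection by the same expected dimension. Call it $\Delta$.

Since $I(Y;B'|\Omega,B)\le I(Y;B'|\Omega)\le\varphi_1$, we have
$$H(Y|B,\Omega)-\varphi_1\le H(Y|B,B',\Omega)\le\mathbb E\dim(V\cap V')+2H(Y\bmod V|B,\Omega).$$
The second inequality holds because the cosets of $Y$ modulo $V$ and $V'$ determine its coset modulo $V\cap V'$. Also,
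$$2\bar d=2H(Y\bmod V|B,\Omega)+\mathbb E\dim V-H(Y|B,\Omega).$$
Combining these,
$$\Delta\le\varphi_1+12\delta.\tag{8}$$

Let $L_0=(\Omega,B',D)$, which determines $V'$. Conditional independence given $B$ yields
$$I(L_0;A,B)=I(L_0;B)\le\varphi_1+I(D;B).\tag{9}$$
Since $I(A;B|L_0)\le I(A;B)$,
$$H(A\bmod V'|L_0)\le I(A;B)+H(A\bmod V|B,\Omega)+\Delta.\tag{10}$$
Given $D$, the variables $B$ and $B^*$ are translates of each other. Hence
$$\begin{aligned}
H(B+U_{V'}|L_0)-H(B^*)&\le H(B^*+U_{V'}|\Omega,B')-H(B^*|\Omega,B')\\
&=I(U_{V'};B^*+U_{V'}|\Omega,B')\\
&\le I(U_{V'};B^*+U_{V'}|\Omega,B',B)\\
&\le H(B^*+U_V|B,\Omega)-H(B^*|B)+\Delta.
\end{aligned}\tag{11}$$
The third line holds because $U_{V'}$ is independent of $B$ given $(\Omega,B')$. The fourth follows by enlarging $V'$ to $V+V'$.

*Making the label deterministic.* By Fact 3, realize $L_0$ as a function of $(A,B,\Xi)$, with $\Xi$ independent of $(A,B)$. By (9) and $I(L_0;B)\le n$,
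$$H(L_0|\Xi)\le\varphi_1+I(D;B)+r_n/2.$$
Each value of $\Xi$ gives an admissible label in Defn. 1. Averaging over $\Xi$ and using $H(B|L_0,\Xi)\ge H(B)-H(L_0|\Xi)$, we obtain
$$\Lambda(A,B)\le2H(L_0|\Xi)+H(A\bmod V'|L_0)+H(B+U_{V'}|L_0)-H(B).$$
Substituting (7), (8), (10) and (11) proves the lemma. ∎

### D. Proof of Theorem 2

*Part (b).* Let $A',A''$ be further copies of $A$, drawn independently given $B$. Take $B^*=B+A''$ and $Y=A'$, with $K,Z$ constant. Write
$$\iota=I(A;B),\qquad\Gamma=2H(A+B)-H(A)-H(B).$$
Then $\varphi_1=I(D;B)=\iota$ and $\varphi_2=\varphi_3=\delta$. Fact 2(b), applied to $(A,A+B)$, gives $\delta\le\Gamma+3\iota$. Since $H(A+B)\ge H(A)-\iota$, we also have $H(B^*)-H(B)\le\Gamma+\iota$. Lemma 4 gives $\Lambda\le45\Gamma+140\iota+r_n$.

*Part (a).* We may assume $0<\varepsilon\le1$. Indeed $\Lambda\le n$ always, and the case $\varepsilon=0$ follows by a limit.

*Choice of $B^*$.* Let $(B_j)_{j\in\mathbb Z}$ be the Markov chain in which every adjacent pair, listed with its even index first, has the law of $(B,A+B)$. Take $B_0=B$, with the chain independent of $A$ given $B$. Its law is invariant under shifts and reflections of the index that preserve parity.

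Each step $B_{i-1}+B_i$ has the law of $A$, and its entropy given $B_{i-1}$ is at least $H(A)-\varepsilon n$. The chain rule applied to the first $j$ steps gives
$$I(B_0+B_j;B_0)\le j\varepsilon n.\tag{12}$$

Let $m=\lceil\varepsilon^{-1/2}\rceil$. For $j\ge0$, the sequence $I(B_0;B_j)$ is nonincreasing and lies in $[0,n]$. So some even $j\le2m-2$ satisfies
$$I(B_0;B_j)-I(B_0;B_{j+1})\le n/m.$$
Put $B^*=B_j$. Then $H(B^*)=H(B)$ and $I(D;B)\le4\sqrt\varepsilon\,n$.

Given $B_0$, the step $B_0+B_{-1}$ is a copy of $A$ independent of $B_j$. By reflection and (12),
$$H(B^*+A|B)\le H(B_j+B_{-1})=H(B_0+B_{j+1})\le H(B_{j+1}|B_0)+(j+1)\varepsilon n.$$
Moreover $H(B_{j+1})-H(B_j)=H(A+B)-H(B)\le I(A;A+B)\le\varepsilon n$. Hence
$$H(B^*+A|B)-H(B^*|B)\le(j+2)\varepsilon n+n/m\le5\sqrt\varepsilon\,n.\tag{13}$$

*Initial configuration.* Let $k=\lceil\varepsilon^{-1/4}\rceil$. Take $K,Z$ constant, and let $Y$ be the sum of $k$ copies of $A$ drawn independently given $B$. Then $\varphi_1\le k\varepsilon n$.

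By Fact 2(a), the conditional entropies of the partial sums have nonincreasing increments, so $\varphi_2\le n/k$. Fact 2(a) and (13) give $\varphi_3\le5k\sqrt\varepsilon\,n$. Thus $\varphi\le13\varepsilon^{1/4}n$, and trivially $\delta\le n$.

*Iteration.* Apply Lemma 3 a total of $t=\lceil\frac9{40}\log_4(1/\varepsilon)\rceil$ times. Since $(6/7)^9<1/4$, the resulting configuration has
$$\varphi\le4^t\cdot13\varepsilon^{1/4}n\le52\,\varepsilon^{1/40}n,\qquad\delta\le4^{-t/9}n\le\varepsilon^{1/40}n.$$
Lemma 4 gives $\Lambda\le(208+36+8+1)\,\varepsilon^{1/40}n+r_n$. ∎

## VI. A Capacity Region with Intermittent Interference

Thm. 1 forces vanishing defect per letter only at zero slack. We now generalize Ex. 3 to a family in which no tuning of parameters is needed.

**Definition 3.** An *intermittent channel* over a finite abelian group $G$ has input in $G^3$ and no cost constraint. Put $w=x_3-x_2$.

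- Rx 1 observes $(F,x_1+Fw)$, where $F$ is a fresh fair bit unknown to the Tx.
- For $j=2,3$, Rx $j$ obtains $\sigma_{x_j}$ with probability $p_j$, and an orthogonal erasure flag otherwise. We require $0<p_2\le p_3<\frac12$.
- The states $\sigma_x=\pi_x\sigma_0\pi_x^\dagger$ are pairwise distinct, where $\pi$ is a unitary representation of $G$.

Let $g=\log|G|$, and let $c$ be the Holevo information of $(\sigma_x)$ under the uniform input. By covariance and concavity, link $j$ has capacity $C_j=p_jc$. Define
$$\mathcal P=\Big\{R\in\mathbb R_+^3:\ R_1\le g,\ \ R_2\le C_2,\ \ R_3\le C_3,\ \ R_1+\frac{p_3}{p_2}R_2+R_3\le g+C_3\Big\}.$$
Its undominated vertices are $(g,C_2,0)$, $(g,0,C_3)$ and $v=(g-C_3,C_2,C_3)$.

**Theorem 3.** *Consider an intermittent channel over $G$.*

*(a) $\mathcal C\subseteq\mathcal P$, with equality if $G$ is the additive group of a finite field.*

*(b) If $G=\mathbb F_2^m$, every sequence of codes achieving $v$ has $\Lambda(X_2^n,X_3^n)=o(n)$, where $G^n$ is identified with $\mathbb F_2^{mn}$. If also $p_2=p_3$, the conclusion of Corollary 1 holds.*

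*(c) Let $G$ be arbitrary and $p_2=p_3$, and write $C=C_2=C_3$. Then $\mathcal C=\mathcal P$ if and only if there are subgroups $V_n\subseteq G^n$ with*
$$\tfrac1n\log|V_n|\to C\qquad\text{and}\qquad\tfrac1n\chi(U_{V_n})\to C,\tag{14}$$
*where $\chi(X)$ is the Holevo information of input $X$ over $n$ uses of the direct link.*

*Proof.* We first derive the outer bound with a remainder term, and then examine equality.

*Outer bound.* Let $T_p$ be an independent random set that contains each coordinate independently with probability $p$. Let $E_{j,i}$ be a system in state $\sigma_{X_{j,i}}$. Put
$$e(p)=H(W_{T_p}|T_p,M_1),\qquad f_j(p)=I(X_j^n;E_{j,T_p}|T_p,M_1,M_2).$$
Each is the expectation of a monotone submodular function of $T_p$. So each is nondecreasing and concave in $p$, and vanishes at zero.

For a fixed set $T$, conditioning on $W_T$ makes $E_{3,T}$ unitarily equivalent to $E_{2,T}$. Thus
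$$H(E_{3,T}|M_1,M_2)\le H(W_T|M_1)+H(E_{2,T}|M_1,M_2),$$
and so $f_3(p)\le e(p)+f_2(p)$. Fano's inequality and concavity now give
$$nR_2\le nC_2-f_2(p_2)+o(n),\qquad nR_3\le e(p_3)+\frac{p_3}{p_2}f_2(p_2)+o(n).\tag{15}$$

For Rx 1, write $Z_i=X_{1,i}+F_iW_i$ and $Z_i'=F_iW_i$. Let $\Omega_i$ consist of $M_1$, all $F_l$ with $l\ne i$, the $Z_l$ with $l<i$, and the $Z'_l$ with $l>i$. Then
$$H(Z_i|F_i,\Omega_i)=\tfrac12H(X_{1,i}|\Omega_i)+\tfrac12H(X_{1,i}+W_i|\Omega_i)\ge\tfrac12H(W_i|\Omega_i)=H(Z_i'|F_i,\Omega_i).$$
Replacing $Z_i$ by $Z_i'$ one coordinate at a time shows that $H(Z^n|F^n,M_1)\ge e(\frac12)$. Hence
$$nR_1\le ng-e(\tfrac12)+o(n).\tag{16}$$
Combining (15) and (16),
$$n\Big(R_1+\frac{p_3}{p_2}R_2+R_3\Big)\le n(g+C_3)-\big[e(\tfrac12)-e(p_3)\big]+o(n).\tag{17}$$
The other inequalities of $\mathcal P$ are single-user bounds. Thus $\mathcal C\subseteq\mathcal P$.

*Achievability.* Setting $X_2=X_3$ removes the interference and achieves $(g,C_2,0)$ and $(g,0,C_3)$. So $\mathcal C=\mathcal P$ exactly when $v$ is achievable.

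Over a field, use Fact 1 with independent uniform $U_1=X_1$, $V_2=-X_2$ and $V_3=X_3$. Then $I(U_1;Y_1|W)=I(U_1,W;Y_1)=g$ and $I(W;Y_1|U_1)=g/2>C_3$. This achieves $v$ and proves (a).

*Codes achieving $v$.* For any $G$ and any such sequence of codes, (16) and (17) give
$$e(\tfrac12)\le nC_3+o(n),\qquad e(\tfrac12)-e(p_3)=o(n).$$
Since $p_3<\frac12$, concavity implies $e(1)-e(\frac12)=o(n)$. Now $e(1)=H(W^n|M_1)$, so Lemma 2 yields
$$H(W^n)\le nC_3+o(n).\tag{18}$$
Thus $I(X_2^n;W^n)$ and $I(X_2^n;X_3^n)$ are both $o(n)$, and Thm. 2(a) proves the first claim of (b). The proof of Corollary 1 applies unchanged.

*Necessity in (c).* Suppose $v$ is achieved. By (18) and Lemma 2, $I(X_3^n;W^n)=o(n)$. Consider the following three nonnegative functions of $w^n$:
$$d[(X_3^n|w^n);(-X_2^n|w^n)],\qquad nC-\chi(X_3^n|w^n),\qquad H(X_3^n|Y_3^n,w^n).$$
The first has mean $o(n)$ by Fact 2(b). The second has mean $o(n)$ because
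$$I(X_3^n;Y_3^n|W^n)\ge I(X_3^n;Y_3^n)-I(X_3^n;W^n).$$
The third has mean at most $H(X_3^n|Y_3^n)=o(n)$.

Choose $w^n$ for which all three are $o(n)$, and let $X=(X_3^n|w^n)$. Then $H(X)$ and $\chi(X)$ both equal $nC+o(n)$. Fact 2(c) gives a subgroup $V$ with $d[X;U_V]=o(n)$. Since $H(X+U_V)\ge\max\{H(X),\log|V|\}$, we obtain
$$\log|V|=nC+o(n),\qquad H(X\bmod V)=o(n).$$
Covariance makes $\chi$ translation invariant. By concavity and the chain rule,
$$\chi(X)\le\chi(X+U_V)\le H(X\bmod V)+\chi(U_V).$$
This proves (14).

*Sufficiency in (c).* Treat $n$ uses as one super-letter. Take independent inputs, with $X_1^n$ uniform on $G^n$ and $X_2^n,X_3^n$ uniform on $V_n$. Since $W^n\in V_n$, we have $I(X_1^n;Y_1^n)\ge ng-\log|V_n|$.

Use independent random codebooks over super-letters, with each Rx decoding only its own. Point-to-point coding achieves
$$\tfrac1n\big(ng-\log|V_n|,\ \chi(U_{V_n}),\ \chi(U_{V_n})\big),$$
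which tends to $v$. ∎

**Corollary 2.** *There are intermittent channels over $\mathbb F_2^2$ and $\mathbb Z_4$ with the same polytope $\mathcal P$ such that $\mathcal C=\mathcal P$ for the first and $\mathcal C\subsetneq\mathcal P$ for the second.*

*Proof.* Fix $p_2=p_3=p\in(0,\frac12)$. Over $\mathbb Z_4$, use the pure states
$$\sqrt{0.45}\,|0\rangle+i^x\sqrt{0.1}\,|1\rangle+(-1)^x\sqrt{0.45}\,|2\rangle .$$
Over $\mathbb F_2^2$, replace the two phases by $(-1)^{x'}$ and $(-1)^{x''}$, where $x=(x',x'')$. Both links have $c=0.9+h_b(0.1)$. Thm. 3(a) settles the channel over $\mathbb F_2^2$.

Suppose (14) holds over $\mathbb Z_4$, and let $V_n^0=V_n\cap2\mathbb Z_4^n$. Multiplication by two on $V_n$ has kernel $V_n^0$ and image inside $V_n^0$. Hence $|V_n|\le|V_n^0|^2$.

By (14), the input $U_{V_n}$ has conditional entropy $o(n)$ given the output. Conditioning on its coset modulo $V_n^0$ shows the same for $U_{V_n^0}$. The two states indexed by $2\mathbb Z_4$ have inner product $0.8$, so
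$$\log|V_n^0|\le np\,h_b(0.1)+o(n).$$
This forces $c\le2h_b(0.1)$, which is false. Thm. 3(c) completes the proof. ∎

## Appendix A: Proof of Lemma 1

(a) Fawzi and Renner [20] prove that there is a channel $\mathcal R:E\to EE'$ such that the root fidelity between $\rho^{ZEE'}$ and $(\mathrm{id}\otimes\mathcal R)(\rho^{ZE})$ is at least $2^{-I(Z;E'|E)/2}$. Since $Z$ is classical, it follows that
$$\sum_z\|\mathcal R(\rho_z^E)-\rho_z^{EE'}\|_1\to0.$$
Monotonicity of $Q$ and (1) give
$$Q(\rho_z^{EE'},\rho_{z'}^{EE'})\le Q(\rho_z^E,\rho_{z'}^E)\le Q(\mathcal R\rho_z^E,\mathcal R\rho_{z'}^E)=Q(\rho_z^{EE'},\rho_{z'}^{EE'})+o(1).$$

(b) Hölder's inequality, applied to $P^{1/4}(P^{1/4}P'^{1/4})P'^{1/4}$ with exponents $4,2,4$, gives
$$\|\sqrt P\sqrt{P'}\|_1\le(\operatorname{tr}P\operatorname{tr}P')^{1/4}\,Q(P,P')^{1/2}.\tag{19}$$
By Barnum and Knill [21], a measurement of $E$ identifies $Z$ with error at most $\sum_{z\ne z'}\|\sqrt{\rho_z^E}\sqrt{\rho_{z'}^E}\|_1$. This tends to zero by (19), and Fano's inequality applies.

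(c) Apply (1) to $P+P'$ and $(\sqrt P+\sqrt{P'})^2$. Their difference has trace norm at most $2\|\sqrt P\sqrt{P'}\|_1$, which tends to zero by (19). ∎

## Appendix B: Verification of Proposition 1

Conditions (A1) and (A2) are immediate. In both examples, each value of $w$ gives the same binary symmetric channel up to a change of basis. Hence $p^*(1|w)=\tau$.

*Ex. 1.* Let $z=2\sqrt{\nu(1-\nu)}\in(0,1)$. The overlap $Q(\omega_{x,0},\omega_{x',1})$ equals $z$ if $x=x'$, and 1 otherwise. Also,
$$Q(\bar\omega_0,\bar\omega_1)^2=z^2+4\tau(1-\tau)(1-z^2).\tag{20}$$
Put $t=\max\{z,\sqrt{\tau/(1-\tau)}\}<1$, and take $a_0=b_0=t$ and $a_1=b_1=1/t$. The first part of (A3) holds, and $\bar a=\bar b=(1-\tau)t+\tau/t$.

If $t^2=\tau/(1-\tau)$, then $\bar a^2=4\tau(1-\tau)$, which is less than (20). Otherwise $t=z$ and $\tau(1-z^2)/z^2\le1-2\tau$. In that case
$$\bar a^2=z^2+\tau(1-z^2)\Big[2+\frac{\tau(1-z^2)}{z^2}\Big]\le z^2+\tau(3-2\tau)(1-z^2).$$
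This is less than (20) because $\tau<\frac12$.

*Ex. 2.* All four overlaps $Q(\omega_{x,0},\omega_{x',1})$ equal $\frac12(1+\sqrt{1-\lambda^2})$. Take every weight equal to this number. The overlap of $\bar\omega_0$ and $\bar\omega_1$ is the same expression with $\lambda(1-2\tau)$ in place of $\lambda$, and is strictly larger. ∎

## References

[1] F. Gouiaa and A. Padakandla, "Achievable rate regions for 3-user classical-quantum broadcast channels," arXiv:2203.00110.

[2] J. Yard, P. Hayden and I. Devetak, "Quantum broadcast channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] I. Savov and M. M. Wilde, "Classical codes for quantum broadcast channels," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] J. Radhakrishnan, P. Sen and N. Warsi, "One-shot Marton inner bound for classical-quantum broadcast channel," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

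[6] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] I. Bernard and A. Padakandla, "Rate loss in quantum channels with classical state and applications for quantum broadcast channels," arXiv:2606.07409.

[8] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[9] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," arXiv:2311.05762.

[10] W. T. Gowers, B. Green, F. Manners and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

[11] T. Tao, "Sumset and inverse sumset theorems for Shannon entropy," arXiv:0906.4387.

[12] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[13] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

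[14] C. W. Lau and C. Nair, "Information inequalities via ideas from additive combinatorics," arXiv:2312.11017.

[15] E. Abbe, C. Sandon, V. Shashkov and M. Viazovska, "Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity," arXiv:2411.13493.

[16] R. Ahlswede, "Group codes do not achieve Shannon's channel capacity for general discrete channels," *Ann. Math. Statist.*, vol. 42, 1971.

[17] G. Como and F. Fagnani, "The capacity of finite abelian group codes over symmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[18] J. C.-J. Pang, S. Pradhan and H. Mahdavifar, "Abelian group codes for classical and classical-quantum channels: One-shot and asymptotic rate bounds," arXiv:2406.13243.

[19] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[20] O. Fawzi and R. Renner, "Quantum conditional mutual information and approximate Markov chains," *Commun. Math. Phys.*, vol. 340, 2015.

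[21] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, 2002.

[22] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, 1970.

[23] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[24] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.*, vol. 23, 1986.
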